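# A Projection Proof of Sparse Elimination for Least Squares on Multitrees

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider minimizing $\|A-CXB\|_F^2$ over the incidence algebra of a finite poset, where $A,B,C$ lie blockwise in that algebra, $B$ has full row rank, and $C$ has full column rank. The unknowns are indexed by the intervals of the poset. For multitrees, Amice and Parrilo showed that when intervals are eliminated in the reverse of a linear extension of inclusion, two remaining unknowns can be coupled only if some remaining interval contains both of their intervals. We give a short proof of this theorem that needs no induction. Each interval is assigned an orthogonal projector, and the result follows from a single rule for multiplying these projectors. We also show that the predicted sparsity pattern is attained, and that on every poset other than a multitree the conclusion fails for some data and elimination order.**

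## I. Introduction

In decentralized control, the flow of information between subsystems is often described by a partially ordered set (poset) $\mathcal P$ [1]. Controller design in this setting motivates the least squares problem

$$\min_{X\in\mathcal I(\mathcal P)}\|A-CXB\|_F^2, \tag{1}$$

in which every matrix has the block sparsity of the incidence algebra $\mathcal I(\mathcal P)$. We treat the finite dimensional problem, with $B$ of full row rank and $C$ of full column rank.

Nayyar and Lessard [2] singled out multitrees as a class of posets on which optimal output feedback controllers have a recursive structure. For this class, Amice and Parrilo [3, Theorem 3] proved that the normal equations of (1) become progressively sparser when they are eliminated in a suitable order. Sparse elimination on trees has since been studied for a different family of problems, involving matrices of shift operators [4].

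The proof in [3], which is the only one we know of, follows the elimination one variable at a time. It expands the normal equations entrywise, finds a cancellation in one elimination step by substitution, and classifies the pairs of intervals with a unique common descendant. It then inducts, using the fill rule for Gaussian elimination [5] and the quotient formula for Schur complements [6]. The induction requires carrying the cancellation, computed for the original system, over to the partially eliminated ones.

Here we eliminate all the chosen variables at once, and none of these ingredients is needed. The paper contains:

- A product rule for orthogonal projectors attached to the intervals of a multitree (Lemma 1).
- A derivation of [3, Theorem 3] from this rule, for blocks of arbitrary compatible sizes (Theorem 1).
- Two examples showing that neither the sparsity pattern nor the class of posets can be improved (Proposition 1). These play no part in the proof.

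The tools are classical. Viewing elimination as projection goes back to Frisch and Waugh [7] and Lovell [8]. Commuting projectors indexed by a partial order are the basis of Tjur's treatment of orthogonal designs [9], and a related structure appears in lattice conditional independence models [10]. The order-theoretic fact we use, that two nodes of a multitree with a common ancestor and a common descendant are comparable, is noted in [2, Section 2.4]. Our contribution is to find such a family of projectors in (1) and to show that it accounts for the sparsity.

Section II collects definitions, Section III states the problem, and Section IV contains the results and their proofs.

### A. Notation

Sets are calligraphic, matrices are capital letters, and linear operators on matrices are bold. Adjoints $\boldsymbol T^*$ and orthogonality of matrices refer to the Frobenius inner product. The word *projector* always means orthogonal projector. We write $C_i$ for the $i$th block column of $C$ and $B_j$ for the $j$th block row of $B$.

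## II. Mathematical Preliminaries

### A. Posets

Let $\mathcal P$ be a finite poset with order $\sqsubseteq$.

**Definition 1.** *For $j\sqsubseteq i$, the* interval *$[j,i]$ is the set $\{k\mid j\sqsubseteq k\sqsubseteq i\}$. Ordered by inclusion $\preceq$, the intervals form a poset $\mathrm{Int}(\mathcal P)$, whose size we denote by $N$. We call $\gamma$ a* descendant *of $\alpha$ if $\alpha\preceq\gamma$, equality being allowed.*

In terms of endpoints,

$$[j,i]\preceq[t,s]\iff t\sqsubseteq j\ \text{ and }\ i\sqsubseteq s. \tag{2}$$

**Definition 2.** *$\mathcal P$ is a* multitree *if each of its intervals is a chain.*

**Definition 3.** *A block matrix $Y$, with block rows and columns indexed by $\mathcal P$, lies in $\mathcal I(\mathcal P)$* blockwise *if $Y_{ij}=0$ unless $j\sqsubseteq i$. The blocks may be rectangular. We index the block $Y_{ij}$ by the interval $[j,i]$.*

### B. Linear Systems and Graphs

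**Definition 4.** *Let $\boldsymbol L$ be a positive definite block operator whose indices are partitioned into sets $\mathcal S$ and $\mathcal D$. Eliminating the variables in $\mathcal D$ leaves the Schur complement*

$$\boldsymbol L^{\mathcal S}=\boldsymbol L_{\mathcal{SS}}-\boldsymbol L_{\mathcal{SD}}\boldsymbol L_{\mathcal{DD}}^{-1}\boldsymbol L_{\mathcal{DS}}.$$

*Its graph $\mathcal G(\boldsymbol L^{\mathcal S})$ has vertex set $\mathcal S$, with $\alpha$ and $\beta$ adjacent when $\boldsymbol L^{\mathcal S}_{\alpha\beta}\neq0$.*

We use two elementary facts about projectors. If two projectors have nested ranges, their product in either order is the one with the smaller range. A product of commuting projectors is the projector onto the intersection of their ranges.

## III. Problem Formulation

**Problem 1.** *Given real matrices $A,B,C\in\mathcal I(\mathcal P)$ blockwise, with $B$ of full row rank and $C$ of full column rank, minimize $\|A-CXB\|_F^2$ over $X\in\mathcal I(\mathcal P)$ blockwise.*

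Let $\boldsymbol E(X)=b$ denote the normal equations, which have one block variable for each interval. Fix a linear extension of $\mathrm{Int}(\mathcal P)$, that is, an order preserving bijection $\sigma:\mathrm{Int}(\mathcal P)\to\{1,\dots,N\}$, and eliminate variables in decreasing order of $\sigma$. After $r$ steps, $0\le r<N$, the remaining intervals and the remaining operator are

$$\mathrm{Int}(\mathcal P)^{(r)}=\{\alpha\mid\sigma(\alpha)\le N-r\},\qquad \boldsymbol E^{(r)}=\boldsymbol E^{\mathrm{Int}(\mathcal P)^{(r)}}.$$

The question is which blocks of $\boldsymbol E^{(r)}$ vanish. The only property of the order that we need is that *every descendant of an eliminated interval has also been eliminated*.

## IV. Main Results

Section IV-A expresses elimination through a projector. Section IV-B proves the product rule, and Section IV-C combines the two. Section IV-D addresses sharpness.

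### A. Optimality Conditions

For $\alpha=[j,i]$, define $\boldsymbol T_\alpha(Z)=C_iZB_j$, so that

$$\boldsymbol T(X):=CXB=\sum_{\alpha}\boldsymbol T_\alpha(X_\alpha).$$

The normal equations are given by $\boldsymbol E=\boldsymbol T^*\boldsymbol T$ and $b=\boldsymbol T^*(A)$. The rank assumptions make $\boldsymbol T$ injective, so $\boldsymbol E$ is positive definite.

Partition $\mathrm{Int}(\mathcal P)$ into $\mathcal S$ and $\mathcal D$, and let $\boldsymbol T_{\mathcal D}$ be the restriction of $\boldsymbol T$ to the variables in $\mathcal D$. For $\alpha,\beta\in\mathcal S$, Definition 4 reads

$$\boldsymbol E^{\mathcal S}_{\alpha\beta}=\boldsymbol T_\alpha^*\boldsymbol R\,\boldsymbol T_\beta,\qquad \boldsymbol R=\boldsymbol I-\boldsymbol T_{\mathcal D}(\boldsymbol T_{\mathcal D}^*\boldsymbol T_{\mathcal D})^{-1}\boldsymbol T_{\mathcal D}^*. \tag{3}$$

Here $\boldsymbol R$ is the projector onto $(\operatorname{im}\boldsymbol T_{\mathcal D})^\perp$. In particular, $\boldsymbol R=\boldsymbol I$ when $\mathcal D$ is empty.

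### B. Projectors Indexed by Intervals

For each interval $\alpha$, let $\boldsymbol\Pi_\alpha$ be the projector onto

$$\mathcal W_\alpha=\sum_{\gamma\succeq\alpha}\operatorname{im}\boldsymbol T_\gamma .$$

This projector has an explicit form. Let $U_i$ be the projector onto the span of the columns of all $C_s$ with $s\sqsupseteq i$. Let $V_j$ be the projector onto the span of the columns of all $B_t^T$ with $t\sqsubseteq j$. By (2), $\mathcal W_{[j,i]}$ is spanned by the matrices $C_sZB_t$, with $s\sqsupseteq i$ and $t\sqsubseteq j$ varying independently. Equivalently, it is spanned by the matrices $uv^T$ with $u\in\operatorname{im}U_i$ and $v\in\operatorname{im}V_j$. Hence

$$\boldsymbol\Pi_{[j,i]}(Y)=U_iYV_j. \tag{4}$$

**Lemma 1.** *Let $\mathcal P$ be a multitree and let $\alpha,\beta\in\mathrm{Int}(\mathcal P)$. Then*

$$\boldsymbol\Pi_\alpha\boldsymbol\Pi_\beta=\boldsymbol\Pi_\beta\boldsymbol\Pi_\alpha,$$

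*and this product is either $0$ or $\boldsymbol\Pi_\gamma$ for a common descendant $\gamma$ of $\alpha$ and $\beta$.*

*Proof:* Write $\alpha=[j,i]$ and $\beta=[l,k]$.

Suppose first that they have no common descendant. The $(s,t)$ block of $\boldsymbol T_\alpha(Z)$ is $C_{si}ZB_{jt}$, which is zero unless $[t,s]\succeq\alpha$. Applying this to each descendant of $\alpha$ shows that every matrix in $\mathcal W_\alpha$ is supported on the descendants of $\alpha$. The same holds for $\beta$. The two supports are disjoint, so $\mathcal W_\alpha\perp\mathcal W_\beta$ and both products are zero.

Otherwise $i,j,k,l$ lie in one interval, which is a chain. Put $p=\min(j,l)$ and $q=\max(i,k)$, so that $\gamma=[p,q]$ is a common descendant. The ranges of $U_i$ and $U_k$ are nested, and the smaller is that of $U_q$. The ranges of $V_j$ and $V_l$ are nested, and the smaller is that of $V_p$. By (4), both products send $Y$ to $U_qYV_p=\boldsymbol\Pi_\gamma(Y)$. $\square$

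### C. Elimination on Multitrees

We can now prove the theorem of Amice and Parrilo.

**Theorem 1** ([3, Theorem 3])**.** *In Problem 1, let $\mathcal P$ be a multitree. For every linear extension $\sigma$ of $\mathrm{Int}(\mathcal P)$ and every $r$, intervals that are adjacent in $\mathcal G(\boldsymbol E^{(r)})$ have a common descendant in $\mathrm{Int}(\mathcal P)^{(r)}$.*

The idea is that two variables can interact only through the range of $\boldsymbol\Pi_\alpha\boldsymbol\Pi_\beta$. Once all their common descendants are eliminated, that range has been projected out.

*Proof:* Let $\mathcal D$ be the set of eliminated intervals. It contains the descendants of each of its members, so $\operatorname{im}\boldsymbol T_{\mathcal D}=\sum_{\gamma\in\mathcal D}\mathcal W_\gamma$. Thus $\boldsymbol R$ is the projector onto $\bigcap_{\gamma\in\mathcal D}\mathcal W_\gamma^\perp$. Since the $\boldsymbol\Pi_\gamma$ commute by Lemma 1,

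$$\boldsymbol R=\prod_{\gamma\in\mathcal D}(\boldsymbol I-\boldsymbol\Pi_\gamma).$$

In particular, $\boldsymbol R$ commutes with every $\boldsymbol\Pi_\alpha$, and $\boldsymbol R\,\boldsymbol\Pi_\gamma=0$ for $\gamma\in\mathcal D$.

Let $\alpha,\beta$ be remaining intervals. Substituting $\boldsymbol T_\alpha=\boldsymbol\Pi_\alpha\boldsymbol T_\alpha$ and $\boldsymbol T_\beta=\boldsymbol\Pi_\beta\boldsymbol T_\beta$ into (3) gives

$$\boldsymbol E^{(r)}_{\alpha\beta}=\boldsymbol T_\alpha^*\,\boldsymbol\Pi_\alpha\boldsymbol R\,\boldsymbol\Pi_\beta\,\boldsymbol T_\beta=\boldsymbol T_\alpha^*\,\boldsymbol R\,\boldsymbol\Pi_\alpha\boldsymbol\Pi_\beta\,\boldsymbol T_\beta .$$

If $\alpha$ and $\beta$ have no common descendant in $\mathrm{Int}(\mathcal P)^{(r)}$, then by Lemma 1 the product $\boldsymbol\Pi_\alpha\boldsymbol\Pi_\beta$ is $0$ or $\boldsymbol\Pi_\gamma$ with $\gamma\in\mathcal D$. In both cases $\boldsymbol E^{(r)}_{\alpha\beta}=0$. $\square$

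**Example 1.** *For the chain $1\sqsubset2$, the product rule gives $\boldsymbol\Pi_{[1,1]}\boldsymbol\Pi_{[2,2]}=\boldsymbol\Pi_{[1,2]}$. Eliminating $X_{21}$ therefore decouples $X_{11}$ from $X_{22}$. This is the smallest instance of the cancellation computed in [3, Theorem 2].*

### D. Sharpness

Theorem 1 gives a necessary condition for an edge. No stronger condition holds for all data, and the multitree hypothesis cannot be weakened.

**Proposition 1.** *Let $\mathcal P$ be a finite poset.*

1) *There are $B,C$ as in Problem 1 such that, for all $\sigma$ and $r$, two remaining intervals are adjacent in $\mathcal G(\boldsymbol E^{(r)})$ exactly when they have a common descendant in $\mathrm{Int}(\mathcal P)^{(r)}$.*
2) *If $\mathcal P$ is not a multitree, there are $B,C$ as in Problem 1, and $\sigma$ and $r$, for which the conclusion of Theorem 1 fails.*

*Proof:* 1) Take scalar blocks, with $B_{ij}=C_{ij}=1$ for all $j\sqsubseteq i$. These matrices are unit triangular when ordered by a linear extension of $\mathcal P$, and hence invertible. The matrix $\boldsymbol T_\alpha(1)$ is the indicator of the descendants of $\alpha$.

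Let $\mathcal D$ be the eliminated set. Then $\operatorname{im}\boldsymbol T_{\mathcal D}$ has dimension $|\mathcal D|$ and consists of matrices supported on $\mathcal D$, so it contains all such matrices. Therefore $\boldsymbol R$ sets the entries in $\mathcal D$ to zero and leaves the others unchanged. By (3), $\boldsymbol E^{(r)}_{\alpha\beta}$ is the number of common descendants of $\alpha$ and $\beta$ in $\mathrm{Int}(\mathcal P)^{(r)}$.

2) Choose incomparable $p,q$ in an interval $[t,s]$, and let $X$ have scalar blocks. Take $B=I$, and form $C$ from the identity by appending the row $e_p^T+e_q^T$ to block row $s$, where $e_p,e_q$ are coordinate vectors. Then $C\in\mathcal I(\mathcal P)$ blockwise, $C$ has full column rank, and

$$\|CXB\|_F^2=\|X\|_F^2+\sum_j(X_{pj}+X_{qj})^2 .$$

The edges between distinct vertices of $\mathcal G(\boldsymbol E)$ are thus exactly the pairs $[j,p],[j,q]$ with $j\sqsubseteq p$ and $j\sqsubseteq q$.

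Let $\mathcal D$ be the set of common descendants of $[t,p]$ and $[t,q]$. It contains the descendants of its members, so some linear extension $\sigma$ lists it last. Put $r=|\mathcal D|$. Each $[j,i]\in\mathcal D$ has $i\sqsupseteq p$ and $i\sqsupseteq q$, which forces $i\notin\{p,q\}$. The variables in $\mathcal D$ are therefore coupled to no others, and eliminating them does not change the remaining blocks. The intervals $[t,p]$ and $[t,q]$ remain and are still adjacent, although none of their common descendants remains. $\square$

## V. Conclusion

On a multitree, the projectors onto the spaces $\mathcal W_\alpha$ commute, and the product of two of them is zero or the projector of a common descendant. Elimination multiplies by the complementary projectors of the eliminated intervals, and the sparsity theorem of [3] follows directly. The multitree hypothesis enters once, to make the endpoints of two intervals comparable.

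We have not addressed the $\mathcal H_2$ version of the problem raised in [3]. There the unknown must also be causal in time, and formula (4) would have to be replaced.
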